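# A short proof of the breakdown point of trimmed contaminated normal mixtures under a non-degeneracy constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** Farcomeni and Punzo (2020) state that a mixture of $k$ contaminated normal distributions, fitted with trimming level $\alpha_0$, has asymptotic breakdown point $\alpha_0$. Their constrained likelihood is unbounded on every sample, so we first exclude a neighbourhood of the singularity, which can be arbitrarily small. One scalar inequality then compares the estimator with trimmed $k$-means, and exact breakdown points follow by counting. For $n$ distinct observations and $\alpha_0\le 1/2-k/n$, the scatter matrices and inflation parameters jointly have breakdown point $(\lfloor n\alpha_0\rfloor+k-1)/n$. If also $k\ge2$ and an explicit separation condition holds, the centers have breakdown point $\lfloor n\alpha_0\rfloor/n$. The separation condition depends on the added constraint, and an example shows that it has to.

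**Keywords** breakdown point · contaminated normal · tclust · trimmed $k$-means

## 1 Introduction

A robust clustering method should withstand the arbitrary replacement of part of the sample. Heavy tails are not enough for this (Hennig, 2004), which is one reason for the use of trimming, as in trimmed $k$-means (Cuesta-Albertos et al., 1997) and tclust (García-Escudero et al., 2008). Even with trimming, the centers are resistant only when the data have a clear group structure. Gallegos and Ritter (2005, 2009) formalized this through a separation property, and Ruwet et al. (2013) obtained the corresponding results for tclust.

Farcomeni and Punzo (2020) combine trimming with the contaminated normal (CN) components of Punzo and McNicholas (2016). Their Theorem 1 has two parts. The first gives asymptotic breakdown point $\alpha_0$ for the scatter matrices and inflation parameters when $\alpha_0\le 1/2-k(d+1)/2n$, where $d$ is the dimension. The second gives the same value for the centers when, in addition, the data are well separated in the sense of Ruwet et al. (2013) and
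$$\alpha_0\le\min\left(\frac12-\frac{k(k-1)+1}{2n},\ \frac1k-\frac1n\right).$$
The proof, placed in a Web Appendix, is described as an adaptation of the one for tclust.

In this work we reduce the problem to trimmed $k$-means. A single inequality shows that the fitted eigenvalues and the fitted sum of squares are comparable with the optimal trimmed $k$-means cost. Implosion, explosion and the escape of a center then become pigeonhole arguments. No pooled scatter matrices, estimating equations or general position assumptions are involved, and no earlier breakdown result is used. We obtain exact finite sample values, under a bound on $\alpha_0$ that is free of $d$.

The original statement cannot be proved word for word, and ours departs from it in two ways. First, the likelihood has no maximum under the eigenvalue ratio constraint alone, so we add a constraint which removes the singularity. Second, a separation condition designed for tclust cannot be taken over unchanged, because it ignores the inflation parameters. We therefore state our own, and show that it follows from a condition of the Gallegos–Ritter type. We have not had access to the Web Appendix or to the full text of Ruwet et al. (2013), and we do not claim that our constants coincide with theirs.

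Several ingredients are borrowed. Bounding the likelihood from above through the constraint and from below through an explicit fit is the strategy of Gallegos and Ritter (2005, 2009), whose outlier configurations we also use. The density bound (10) is standard (e.g., Coretto and Hennig, 2017), as is the link between spherical normal likelihoods and $k$-means (e.g., Arora and Kannan, 2005). Measuring separation by comparing $k-1$ with $k$ clusters follows Hennig (2004), Ostrovsky et al. (2012) and, most closely, the discernability factor of Brécheteau et al. (2021). Our contribution is Lemma 1, which controls all the parameters of the theorem at once, and the resulting proof.

The paper is organized as follows. Section 2 sets up the model, and Section 3 gives the comparison with trimmed $k$-means. The theorem is proved in Section 4, and Section 4.1 gives geometric conditions for separation. Section 5 has two examples about the assumptions, and Section 6 concludes.

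## 2 Methodology

Let $y=(y_1,\dots,y_n)$ be a sample in $\mathbb R^d$, of which $s=\lfloor n\alpha_0\rfloor$ points are trimmed and $r=n-s$ are retained. Write $f_N$ for the normal density and $\delta(\cdot,\mu;\Sigma)$ for the squared Mahalanobis distance. The CN density is
$$f_{\rm CN}(\cdot\,;\mu,\Sigma,\alpha,\eta)=(1-\alpha)f_N(\cdot\,;\mu,\Sigma)+\alpha f_N(\cdot\,;\mu,\eta\Sigma).\tag{1}$$

A *fit* $\vartheta$ consists of disjoint, possibly empty, index sets $R_1,\dots,R_k$ of total size $r$, probability weights $\pi_j$, centers $\mu_j$, positive definite matrices $\Sigma_j$, and parameters $\alpha_j\in[0,1]$ and $\eta_j\in[1,\infty)$. The optional cap $\alpha_j\le1/2$ changes nothing below. The objective is
$$\ell(\vartheta)=\sum_{j=1}^k\sum_{i\in R_j}\left[\ln\pi_j+\ln f_{\rm CN}(y_i;\mu_j,\Sigma_j,\alpha_j,\eta_j)\right].\tag{2}$$
When $\alpha_j=0$ or $R_j=\emptyset$, the parameter $\eta_j$ does not enter (2), and we report $\eta_j=1$. From now on $\eta=\max_j\eta_j$, while $\lambda$ and $\lambda_{\max}$ are the smallest and largest among all eigenvalues of $\Sigma_1,\dots,\Sigma_k$. The eigenvalue ratio constraint is
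$$\lambda_{\max}\le c\lambda,\qquad c\ge1.\tag{3}$$

Constraint (3) does not bound (2). Retain $y_1$, and for all $j$ set $\pi_j=1/k$, $\mu_j=y_1$, $\alpha_j=1/2$, $\Sigma_j=tI_d$ and $\eta_j=1/t$. Each retained $y_i$ has density at least $\frac12f_N(y_i;y_1,I_d)$, and $y_1$ has density at least $\frac12(2\pi t)^{-d/2}$. Hence $\ell\to\infty$ as $t\to0$, whatever the sample. This is the singularity of Kiefer and Wolfowitz (1956), occurring inside a single CN component.

We therefore fix constants $1\le\bar\eta<\infty$ and $0<\lambda_0\le\infty$, and require every fit to satisfy (3) and
$$\eta\le\bar\eta\qquad\text{or}\qquad\lambda\ge\lambda_0.\tag{4}$$
The choice $\lambda_0=\infty$ is a plain cap on the inflation, and gives tclust when $\bar\eta=1$. For finite $\lambda_0$, constraint (4) bounds neither $\eta$ from above nor $\lambda$ from below, so both bounds remain to be proved. Every compact set of parameters satisfies (4) once $\bar\eta$ is large enough.

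Given a sample $x$, the *breakdown point* of a group of parameters is the largest $m/n$ such that their estimates stay in a compact subset of the parameter space as $y$ ranges over the samples obtained by replacing at most $m$ points of $x$. In case of ties, all maximizers count as estimates.

## 3 Robust estimation

Define
$$W=\sum_{j=1}^k\sum_{i\in R_j}\|y_i-\mu_j\|^2,\qquad \sigma^2=\frac{\min W}{rd},\qquad K=k^{2/d},$$
where the minimum is over all clusters and centers. Thus $rd\sigma^2$ is the trimmed $k$-means cost of $y$. Throughout this section we assume $\sigma^2>0$.

We call a fit *acceptable* if
$$\ell(\vartheta)\ge-\frac{rd}{2}\ln(2\pi eK\sigma^2)\tag{5}$$
and, for each $j$,
$$\eta_j=1\qquad\text{or}\qquad\delta(y_i,\mu_j;\Sigma_j)\ge d\eta_j\ \text{ for some }i\in R_j.\tag{6}$$

Every maximizer is acceptable. Indeed, the right side of (5) is the value of (2) at the trimmed $k$-means solution with $\pi_j=1/k$, $\Sigma_j=\sigma^2I_d$, $\alpha_j=0$ and $\eta_j=1$. Moreover, $h\mapsto f_N(y_i;\mu_j,h\Sigma_j)$ is strictly decreasing for $h\ge\delta(y_i,\mu_j;\Sigma_j)/d$. If (6) failed, lowering $\eta_j$ would thus increase $\ell$ while preserving (3) and (4).

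**Lemma 1** *Every acceptable fit satisfies*
$$\frac{\sigma^2}{4Kc^2\eta^2}\le\lambda\le eK\sigma^2,\tag{7}$$
$$W\le Kc\eta\,rd\sigma^2,\tag{8}$$
$$\eta\le H(\sigma^2):=\max\left\{\bar\eta,\ (eK\sigma^2/\lambda_0)^r\right\}.\tag{9}$$

*Proof* The eigenvalues of $h\Sigma_j$ lie in $[h\lambda,ch\lambda]$, so
$$f_N(y_i;\mu_j,h\Sigma_j)\le(2\pi h\lambda)^{-d/2}\exp\left\{-\frac{\|y_i-\mu_j\|^2}{2ch\lambda}\right\}.\tag{10}$$
Both terms of (1) have $1\le h\le\eta$, and $\pi_j\le1$. Therefore
$$\ell\le-\frac{rd}2\ln(2\pi\lambda)-\frac{W}{2c\eta\lambda}.$$
Put $t=\lambda/(K\sigma^2)$. Combining this bound with (5), and using $W\ge rd\sigma^2$, we get
$$\frac1{Kc\eta}\le\frac{W}{Kc\eta\,rd\sigma^2}\le t(1-\ln t).\tag{11}$$
The right side is positive only for $t<e$. It is at most $1$ and at most $2\sqrt t$, by $\ln a\le a-1$ at $a=1/t$ and $a=1/\sqrt t$. This proves (7) and (8).

For (9), suppose $\eta=\eta_j>\bar\eta$, so that $\lambda\ge\lambda_0$. At the point provided by (6), both normal densities in (1) are at most $(2\pi\lambda\eta)^{-d/2}$; for the first one, use $e^{-d\eta/2}\le\eta^{-d/2}$. All other retained points have density at most $(2\pi\lambda)^{-d/2}$. Hence (5) gives $\lambda^r\eta\le(eK\sigma^2)^r$, and (9) follows. ∎

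The lemma also shows that a maximizer exists. Given a fit satisfying (5), lower each $\eta_j$ until (6) holds, and move the centers of empty clusters to the origin. This does not decrease $\ell$. By (7)–(9), the result lies in a fixed compact set of fits, on which $e^\ell$ is continuous.

## 4 Theoretical properties

For an index set $J$, let $V_g(J)$ be the smallest sum of squares of the points $x_i$, $i\in J$, about $g$ centers. For $k\ge2$ put
$$V^+=\max_{|J|=n-s}V_k(J),\qquad V^-=\min_{|J|=n-2s}V_{k-1}(J),\qquad\tau^2=\frac{V^+}{rd}.$$
We call $x$ *well separated* if
$$V^->Kc\,H(\tau^2)\,V^+.\tag{12}$$
In words, $k-1$ centers fit markedly worse than $k$, even after $2s$ points are discarded. Note that $H(\tau^2)=\bar\eta$ whenever $\lambda_0\ge eK\tau^2$.

**Theorem 1** *Let $x_1,\dots,x_n$ be distinct, and assume $\alpha_0\le1/2-k/n$. Estimate the parameters by maximizing (2) under (3) and (4), or by any other rule returning acceptable fits.*

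*(a) The breakdown point of $(\Sigma_1,\dots,\Sigma_k,\eta_1,\dots,\eta_k)$ is $(s+k-1)/n$.*

*(b) If $k\ge2$ and (12) holds, the breakdown point of $(\mu_1,\dots,\mu_k)$ is $s/n$.*

*Both values are within $k/n$ of $\alpha_0$, so under these assumptions both asymptotic breakdown points equal $\alpha_0$.*

*Proof* The assumption on $\alpha_0$ gives $r-s\ge2k$. Let $\varepsilon>0$ be the least distance between two points of $x$. We use the fact that two points at distance $a$ in the same cluster contribute at least $a^2/2$ to $W$.

(a) Replace at most $s+k-1$ points. Any $r$ retained points include $k+1$ unchanged ones, two of which share a cluster. On the other hand, we may form one cluster from $r-k+1$ unchanged points and add $k-1$ singleton clusters. Hence
$$\varepsilon^2/2\le rd\sigma^2\le V_1(\{1,\dots,n\}).$$
Now (9) bounds $\eta$, then (7) and (3) keep all eigenvalues in a compact subinterval of $(0,\infty)$, and (8) bounds $W$. None of these bounds depends on the replacements.

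Next replace $s+k$ points by $Lv,2Lv,\dots,(s+k)Lv$, where $v$ is a unit vector and $L\to\infty$. Any $r$ retained points include $k$ replacements and, since $r>s+k$, an unchanged point. Two of these $k+1$ points share a cluster, so $\sigma^2$ grows at least like $L^2$. By (7), $\lambda\eta^2\to\infty$, which is breakdown.

(b) Replace at most $s$ points. At least $r$ are unchanged, so $\sigma^2\le\tau^2$. By (8), (9) and (12),
$$W\le KcH(\tau^2)V^+<V^-.$$
At least $n-2s$ unchanged points are retained. If they all belonged to $k-1$ clusters, we would have $W\ge V^-$. Thus every cluster contains an unchanged point, and every center is within $\sqrt{V^-}$ of a point of $x$.

Finally, replace $s+1$ points by copies of a point $z$. Since $s+1\le s+k-1$, the proof of (a) bounds $W$ uniformly in $z$. One copy is retained, so some center is within $\sqrt W$ of $z$. Letting $\|z\|\to\infty$ gives breakdown. ∎

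Part (a) concerns the scatter matrices and inflation parameters jointly, so neither can break down earlier. We can also name one that diverges under $s+k$ replacements. If $\lambda_0=\infty$, then $\eta\le\bar\eta$, so the scatter matrices do. If $\lambda_0<\infty$, the inflation parameters of the maximizer do. Indeed, bounded $\eta$ would give $\ell\le-rd\ln L+O(1)$ by (7) and (10). But a single cluster of $r-k$ unchanged points and $k$ replacements, with $\pi_1=1$, $\mu_1=0$, all $\Sigma_j=\lambda_0I_d$, $\alpha_1=1/2$ and $\eta_1=L^2$, has $\ell\ge-kd\ln L-O(1)$.

For fixed $\alpha_0$, Theorem 1 also covers the penalized estimator of Farcomeni and Punzo (2020), subject to (4). Their penalty on $\alpha_1,\dots,\alpha_k$ is nonpositive, vanishes at the trimmed $k$-means fit and does not involve the $\eta_j$. Penalized maximizers are therefore acceptable.

### 4.1 Checking the separation condition

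This subsection relates (12) to the geometry of the groups, and is not needed for Theorem 1. Let $k\ge2$, and let $P_1,\dots,P_k$ partition the indices into groups of size at least $u>2s$. Put
$$q=n-2s,\qquad\varrho=\frac{u-2s}{q},\qquad\kappa=\begin{cases}\varrho(1-\varrho),&k=2,\\ \varrho/2,&k\ge3.\end{cases}$$

Let $\mathcal T$ range over families of disjoint index sets $T_1,\dots,T_{k-1}$ of total size $q$, and call the nonempty sets $T_g\cap P_l$ *cells*. Every group has at least $\varrho q$ indices in $\bigcup_gT_g$, so $\varrho\le1/k$ and some $T_g$ contains two cells. Let $\Delta(\mathcal T)$ be the least distance between the means of two cells in the same $T_g$, and let $\omega(\mathcal T)$ be the sum of $V_1$ over all cells.

**Proposition 1** *We have $V^-\ge\min_{\mathcal T}\{\omega(\mathcal T)+\kappa q\Delta(\mathcal T)^2\}$. In particular, if the observations are distinct and $q\ge k(k-1)+1$, then (12) follows from*
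$$1+\kappa\min_{\mathcal T}\frac{\Delta(\mathcal T)^2}{\omega(\mathcal T)/q}>KcH(\tau^2)\,\frac{\max_{|J|=r}\sum_lV_1(J\cap P_l)}{\min_{\mathcal T}\omega(\mathcal T)}.\tag{13}$$

*Proof* Suppose a nonempty $T_g$ has size $a$ and cells of sizes $a_l$. By the analysis of variance identity, $V_1(T_g)$ exceeds the sum of $V_1$ over its cells by at least $\Delta(\mathcal T)^2$ times
$$\frac1a\sum_{l<l'}a_la_{l'}=\frac12\Big(a-\frac1a\sum_la_l^2\Big)\ge\frac12\Big(a-\max_la_l\Big).$$
Choose a largest cell in each nonempty $T_g$. These cells number at most $k-1$ and so miss some group. Hence the right sides sum to at least $\varrho q/2$. For $k=2$, the left side is $a_1a_2/q\ge\varrho(1-\varrho)q$. This proves the first claim.

There are at most $k(k-1)$ cells, so $\omega(\mathcal T)>0$ under the further assumptions. Multiply (13) by $\min_{\mathcal T}\omega(\mathcal T)$, and note that the maximum in (13) is at least $V^+$. ∎

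Condition (13), including the constant $\kappa$, is modelled on the separation property of Gallegos and Ritter (2009), with traces in place of determinants. Up to rounding, $q\ge k(k-1)+1$ is the bound $\alpha_0\le1/2-(k(k-1)+1)/2n$ of the original theorem, and $u>2s$ implies its bound $\alpha_0\le1/k-1/n$.

For a simpler criterion, let $D$ be the least distance between the convex hulls of two groups. Since $\Delta(\mathcal T)\ge D$ and $\kappa\ge\varrho/2$, condition (12) holds if
$$(u-2s)D^2>2KcH(\tau^2)\sum_lV_1(P_l).$$
Suppose the group variances are bounded and $u-2s$ is proportional to $n$. When $H(\tau^2)=\bar\eta$, the required distance does not grow with $n$. For small $\lambda_0$ the factor $H(\tau^2)$ can grow with $n$, and the following variant avoids it.

**Proposition 2** *Theorem 1(b) remains true if (12) is replaced by the two conditions*
$$V^->Kc\bar\eta V^+\qquad\text{and}\qquad D^2>4cd\lambda_0\,(eK\tau^2/\lambda_0)^{r/(u-2s)}.$$

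*Proof* As $W$ is bounded, we only have to show that every cluster contains an unchanged point. For fits with $\eta\le\bar\eta$ the earlier argument applies, so let $\lambda\ge\lambda_0$. From (10) and $e^a\ge a$,
$$f_{\rm CN}(y_i;\mu_j,\Sigma_j,\alpha_j,\eta_j)\le\left\{2\pi\|y_i-\mu_j\|^2/(cd)\right\}^{-d/2}.\tag{14}$$
Suppose that the retained unchanged points lie in $k-1$ clusters. Some group is at distance at least $D/2$ from all their centers, and at least $b=u-2s$ of its points are unchanged and retained. Then (5), (10) and (14) give $\{D^2/(4cd)\}^b\lambda_0^{r-b}\le(eK\tau^2)^r$, a contradiction. ∎

## 5 Examples about the assumptions

Both examples concern maximizers of (2) under (3) and (4), with $k\ge2$, distinct observations and $\alpha_0\le1/2-k/n$.

*Separation must depend on $\bar\eta$.* Fix $\lambda_0$ and any sample $x$, and suppose $s\ge2k+1$. Replace $2k+1$ points by copies of $z$, and take $\bar\eta$ so large that $H(\tau^2)=\bar\eta$. Below, $C$ and $C'$ depend on neither $z$ nor $\bar\eta$.

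Put the copies in a cluster centered at $z$, and $r-2k-1$ unchanged points in a cluster centered at $0$. Take $\pi_j=1/k$, $\Sigma_j=I_d/\bar\eta$, $\alpha_j=1/2$ and $\eta_j=\bar\eta$. This fit has
$$\ell\ge(k+\tfrac12)d\ln\bar\eta-C.$$
Now consider an acceptable fit which trims all the copies. At most $k$ retained points are closer than $\varepsilon/2$ to their center. Bounding their densities by (10) and (7), and the others by (14), gives
$$\ell\le kd\ln\bar\eta+C'.$$
For large $\bar\eta$, every maximizer therefore retains a copy of $z$. Since $W$ is bounded uniformly in $z$, a center diverges with $z$. Thus no condition on $x$ that ignores $\bar\eta$ can give part (b) for all $\bar\eta$.

*Distance between groups is not enough.* Let $x$ consist of $k$ groups, one of which has size $u$ with $s<u\le2s$. Suppose this group is at distance $D$ from the other points, where $D^2>2KcH(\tau^2)V^+$. This can be arranged by moving the groups apart, which keeps $V^+$ bounded. Leave a subset $P'$ of $\lfloor u/2\rfloor$ of its points unchanged. Replace the other $\lceil u/2\rceil\le s$ points by the translate $P'+z$, repeating one point if $u$ is odd. By Lemma 1, every maximizer has $W<D^2/2$.

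Suppose the centers of all maximizers stay bounded as $\|z\|\to\infty$. For large $z$, a maximizer then trims all the replacements. Since $u>s$, it retains a point of $P'$, and the cluster of that point lies within $P'$ because $W<D^2/2$. Exchanging this cluster for its translate, and adding $z$ to its center, preserves $\ell$. This gives a maximizer with a diverging center, a contradiction.

The breakdown point of the centers is thus below $u/(2n)$. In particular, for $k$ distant groups of equal size and $n/(2k)\le s<n/k$, it is below $1/(2k)$. The requirement $u>2s$ in Section 4.1 therefore cannot be replaced by the bound $\alpha_0\le1/k-1/n$. Brécheteau et al. (2021) describe the same confusion between small clusters and outliers for trimmed $k$-means.

## 6 Conclusions

Once the singularity of the CN likelihood is excluded by (4), the breakdown theorem of Farcomeni and Punzo (2020), with separation understood as in (12), follows from Lemma 1 and counting. The argument uses only properties (5) and (6) of the estimator, so it also applies to local solutions that satisfy them. It treats $\alpha_0$ as fixed, and does not address the breakdown point when the trimming level is selected from the data.

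## References

Arora S, Kannan R (2005) Learning mixtures of separated nonspherical Gaussians. Ann Appl Probab 15:69–92

Brécheteau C, Fischer A, Levrard C (2021) Robust Bregman clustering. Ann Stat 49:1679–1701

Coretto P, Hennig C (2017) Consistency, breakdown robustness, and algorithms for robust improper maximum likelihood clustering. J Mach Learn Res 18(142):1–39

Cuesta-Albertos JA, Gordaliza A, Matrán C (1997) Trimmed $k$-means: an attempt to robustify quantizers. Ann Stat 25:553–576

Farcomeni A, Punzo A (2020) Robust model-based clustering with mild and gross outliers. TEST 29:989–1007

Gallegos MT, Ritter G (2005) A robust method for cluster analysis. Ann Stat 33:347–380

Gallegos MT, Ritter G (2009) Trimming algorithms for clustering contaminated grouped data and their robustness. Adv Data Anal Classif 3:135–167

García-Escudero LA, Gordaliza A, Matrán C, Mayo-Iscar A (2008) A general trimming approach to robust cluster analysis. Ann Stat 36:1324–1345

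Hennig C (2004) Breakdown points for maximum likelihood estimators of location–scale mixtures. Ann Stat 32:1313–1340

Kiefer J, Wolfowitz J (1956) Consistency of the maximum likelihood estimator in the presence of infinitely many incidental parameters. Ann Math Stat 27:887–906

Ostrovsky R, Rabani Y, Schulman LJ, Swamy C (2012) The effectiveness of Lloyd-type methods for the $k$-means problem. J ACM 59(6):28

Punzo A, McNicholas PD (2016) Parsimonious mixtures of multivariate contaminated normal distributions. Biom J 58:1506–1537

Ruwet C, García-Escudero LA, Gordaliza A, Mayo-Iscar A (2013) On the breakdown behavior of the TCLUST clustering procedure. TEST 22:466–487
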